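# Global Training of Quantum Neural Ordinary Differential Equations from Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural ordinary differential equation (QNODE) is trained with a circuit that interferes a forward state with an adjoint state. We ask what this circuit computes when its registers are loaded with snapshots of the target trajectory. For pure states and Hamiltonians that are affine in their parameters, it computes a vector field whose inner product with the parameter error equals the loss. This gives training to any accuracy in polynomial time, from a single fixed input, with no assumption on the landscape or on identifiability. We then determine how much data efficient training needs. Let $M$ be the number of parameters and $\tau$ the total unknown coupling strength times the evolution time. Infidelity $\Delta\le\tau^{-2}$ is reached in polynomial time from
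$$\widetilde{\mathcal O}\Big(\frac1\Delta\min\Big\{M+\tau^2,\ \frac{\tau^2}{\Delta}\Big\}\Big)$$
copies. When $M\ge\tau^2$, this is optimal up to logarithms among all learners. For smaller $M$, the term $\tau^2/\Delta$ is a purely computational cost: exponential-time learners avoid it, but the exponent of $\tau$ cannot be lowered in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

## I. Introduction

Neural ordinary differential equations replace the layers of a network by a flow in continuous time, and backpropagation by an adjoint equation [2]. Cao, Jin and Liu [1] developed a quantum counterpart, in which a state evolves by
$$\frac{\partial\rho(t,\theta)}{\partial t}=-i\big[H(t,\theta),\rho(t,\theta)\big],\qquad \rho(0,\theta)=\rho_0,\qquad H(t,\theta)=\sum_{k=1}^K f_k(t,\theta)H_k. \tag{1}$$
Their gradient circuit has two registers. One carries the input forward to a time $s$, and the other carries the target backward to the same time. A controlled SWAP then exposes the commutator of the two states.

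Estimating gradients does not by itself guarantee that training succeeds. The training cost in [1] is $\widetilde{\mathcal O}\big((TK)^2\mathsf L_{\rm Lip}M/(\mu^2\Delta)\big)$ measurements, where $T$ is the evolution time and $\mathsf L_{\rm Lip}$ is a smoothness constant. It assumes a Polyak–Łojasiewicz inequality with constant $\mu$, which can fail for a single qubit (Example 11). Some obstruction is unavoidable. Variational training is NP-hard in general [3], and learning an efficiently prepared state from copies of the final state is cryptographically hard [4].

A physical target, however, passes through every intermediate time, and the experiment that prepares it can be stopped early. This motivates our question. *What does the adjoint circuit compute if we load it with the actual target state at time $s$, and how many such snapshots does efficient training require?* The answer has three parts.

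- **(Global convergence):** With the snapshot in place of the adjoint state, the circuit returns a field $\xi$ satisfying $\xi(\theta)\cdot(\theta-\theta^\star)=\mathcal L(\theta)$, where $\theta^\star$ generates the target. Following $-\xi$ converges in polynomial time, even when the loss has local minima or exponentially flat regions.

- **(Additive cost):** If both registers are loaded with amplified residuals of the snapshots, $\widetilde{\mathcal O}((M+\tau^2)/\Delta)$ copies suffice for $\Delta\le\tau^{-2}$. The parameter count and the squared evolution time add, and no condition number appears.

- **(Optimality):** The term $M/\Delta$ is statistically necessary whenever the second algorithm is the cheaper one. The term $\tau^2/\Delta$ is computationally necessary, already for non-interacting qubits driven at one frequency.

Rigorous Hamiltonian learning usually recovers the coefficients themselves, using probe states chosen by the learner [5–7]. Gong et al. [8] allow much more restricted probes for generic time-independent two-body Hamiltonians, and a single input for a five-parameter family. Muraleedharan and Wiebe [9] avoid iterative training through closed-form solutions, at a cost governed by the condition number of the data. The closest data model to ours is that of Rattacaso, Passarelli and Lucignano [10]. They use one trajectory, but need full tomography and the inverse of a covariance matrix. One trajectory need not determine the coefficients, so we ask only for coefficients that reproduce it. To our knowledge, neither an unconditional polynomial-time guarantee nor the optimal number of copies was known for this task.

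Several ingredients have precedents. The formula for the time derivative of a fidelity underlies Lyapunov control [11], and Lyapunov-type observers have been used for Hamiltonian identification with local convergence guarantees [12]. Substituting observed states for model states is known as teacher forcing [13]. Descending along a surrogate field that correlates with the parameter error is the idea behind the Isotron [14]. Our residual amplification treats rare deviations from a reference state as bosonic excitations, as in local asymptotic normality [15].

Section II collects the subroutines and Section III defines the problem. Section IV presents the algorithms and lower bounds, which are summarised in Table I. Section V gives two solvable examples. All proofs are in the appendices.

**Table I.** Number of copies for training to infidelity $\Delta$.

| Result | Copies | Setting |
|---|---|---|
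| Theorem 5 | $\mathcal O(\tau^2\ln(2M)/\Delta^2)$ suffice | Polynomial time, one snapshot at a time |
| Theorem 7 | $\widetilde{\mathcal O}((M+\tau^2)/\Delta)$ suffice | Polynomial time, collective, $\Delta\le\tau^{-2}$ |
| Corollary 9 | $\mathrm{poly}(n,M)\,\tau^{2-\eta}/\Delta$ do not suffice | Polynomial time, if $\mathsf{NP}\not\subseteq\mathsf{BQP}$ |
| Proposition 10 | $\Omega(\min\{M,\tau^2/\Delta\}/\Delta)$ are needed | Any running time |

## II. Background

### A. Basic notation and quantum subroutines

We work with $n$ qubits and Hilbert space $\mathcal H$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\widetilde{\mathcal O}$ hides powers of $\ln(2M\tau/\Delta)$. The propagator of Eq. (1) from $s$ to $t$ is $U_\theta(s,t)$.

*The commutator circuit.* Apply a controlled SWAP to $|+\rangle\langle+|\otimes\omega\otimes\omega'$. In the resulting state, $2\sigma_Y\otimes P\otimes\mathbf 1$ has expectation $\mathrm{tr}(P\,i[\omega,\omega'])$ [1, Appendix A]. We measure $\sigma_Y$ on the control, and measure each qubit of the first register in a random Pauli basis, as in [16].

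For a Pauli string $P$ of weight $|P|$, set $h_P=0$ unless the bases match $P$ on its support. If they match, let $h_P$ be $2\cdot3^{|P|}$ times the product of the outcomes on the control and on that support. One run then gives, for all $P$ at once,
$$\mathbb E\,h_P=\mathrm{tr}\big(P\,i[\omega,\omega']\big),\qquad \mathbb E\,h_P^2=4\cdot3^{|P|}. \tag{2}$$

*Singular value amplification.* Call a contraction *implementable* if it is a block of a polynomial-size unitary circuit that uses no copies of the target. Products and convex combinations of polynomially many implementable contractions are implementable.

We use the following case of singular value transformation, with a polynomial approximation of the sign function [17]. Let $A=\sum_l\varsigma_l|u_l\rangle\langle v_l|$ be a singular value decomposition with $\varsigma_l>0$, let $A/\Gamma$ be implementable, and let $0<\gamma<\Gamma$. Then $\mathrm{poly}(\Gamma/\gamma)$ calls implement $V=\sum_lc_l|u_l\rangle\langle v_l|$, where $c_l\in[-1,1]$ and $c_l\ge1-\gamma/\Gamma$ whenever $\varsigma_l\ge\gamma/2$. In particular $\varsigma_l(1-c_l)\le\gamma$ for every $l$, so
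$$\|(\mathbf 1-VV^\dagger)A\|\le2\gamma,\qquad\text{and}\qquad V^\dagger A\ge\|A\|-\gamma\ \text{ if $A$ is a single column.} \tag{3}$$

### B. Classical online learning

Let $\Theta=\{\theta\in\mathbb R^M:\|\theta\|_1\le\tau\}$ with $\tau\ge1$. Our only optimiser is the exponentiated gradient method [18] with clipping. Its guarantee does not require the field to be a gradient.

**Lemma 1.** *Let $g:\Theta\to\mathbb R^M$. Suppose that at any $\theta$ we can draw a fresh vector $\hat g$ with $\mathbb E\hat g=g(\theta)$ and $\mathbb E\hat g_m^2\le G^2$ for every $m$. With $R$ draws and $\mathcal O(MR)$ arithmetic operations, we can produce a random $\hat\theta\in\Theta$ such that, for every fixed $\theta^\star\in\Theta$,*
$$\mathbb E\big[g(\hat\theta)\cdot(\hat\theta-\theta^\star)\big]\le\tau G\sqrt{6\ln(2M)/R}. \tag{4}$$

*Proof.* See Appendix A.1. ∎

## III. Training from snapshots: scope and assumptions

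We rescale time to $[0,1]$.

**Assumption 2.** *The input $\rho_0=|\psi_0\rangle\langle\psi_0|$ is prepared by a given circuit. The $H_k$ are Pauli strings of weight at most a constant $q$, and*
$$H(t,\theta)=B_0(t)+\sum_{m=1}^M\theta_mB_m(t),\qquad B_m(t)=\sum_{k=1}^Kb_{mk}(t)H_k,\qquad\theta\in\Theta.$$
*The real functions $b_{mk}$ are known, efficiently computable and piecewise Lipschitz, with $\sum_k|b_{mk}(t)|\le1$ for $m\ge1$.*

In physical units, $\tau$ is the evolution time multiplied by a bound on the sum of the absolute values of the unknown couplings. We assume no geometric locality, and the drift $B_0$ does not enter $\tau$. The time-independent, ResNet and Fourier parameterisations studied in [1] are all affine.

The target is $\sigma(t)=\rho(t,\theta^\star)$ for an unknown $\theta^\star\in\Theta$. We write
$$|\psi(t,\theta)\rangle=U_\theta(0,t)|\psi_0\rangle,\qquad\mathcal L(t,\theta)=1-\mathrm{tr}\big(\sigma(t)\rho(t,\theta)\big),\qquad\mathcal L_\nu(\theta)=\int\mathcal L(t,\theta)\,\nu(dt),$$
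where $\nu$ is a probability measure on $[0,1]$.

**Definition 3.** A *learner* requests copies of $\sigma(t)$ at adaptively chosen classical times, and may process them jointly. It *trains to accuracy* $\Delta\in(0,1/2]$ if, for every $\theta^\star$, it outputs $\hat\theta\in\Theta$ with $\mathcal L(1,\hat\theta)\le\Delta$ with probability at least $2/3$. It is *efficient* if its running time is polynomial in $n,K,M,\tau,1/\Delta$, the size of the input circuit, and the magnitudes, Lipschitz constants and numbers of pieces of the $b_{mk}$.

The learner cannot change the input of the target system, reverse it, or interleave controls with it.

*Finite precision.* We analyse circuits with exact model propagators and continuous random times. Only polynomially many operations occur, so compiling each to a small enough inverse-polynomial error changes the success probability by at most $0.01$. Rounding times and coefficients gives each $\hat g_m$ an inverse-polynomial bias $\zeta$, which adds at most $2\tau\zeta$ to Eq. (4).

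## IV. Training algorithms for QNODEs

### A. Revisiting the adjoint equation

In our notation, the adjoint formula of [1] reads
$$\frac{\partial\mathcal L(1,\theta)}{\partial\theta_m}=\int_0^1\mathrm{tr}\Big(B_m(s)\,i\big[\rho(s,\theta),a(s,\theta)\big]\Big)ds,\qquad a(s,\theta)=U_\theta(s,1)^\dagger\sigma(1)U_\theta(s,1).$$
Thus $a(s,\theta)$ is the model's reconstruction of where the target was at time $s$. We replace it by the snapshot and define
$$\xi_m(\theta)=\int_0^1\nu([s,1])\,\mathrm{tr}\Big(B_m(s)\,i\big[\rho(s,\theta),\sigma(s)\big]\Big)ds. \tag{5}$$
For the terminal loss, the weight $\nu([s,1])$ is one.

**Lemma 4.** *For every $\theta$, we have $\ \xi(\theta)\cdot(\theta-\theta^\star)=\mathcal L_\nu(\theta)$.*

*Proof.* See Appendix A.2. ∎

In particular, $\max_m|\xi_m(\theta)|\ge\mathcal L_\nu(\theta)/(2\tau)$ throughout $\Theta$. The field can be small only where the loss is small.

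### B. Quantum training algorithm: one snapshot at a time

At each iteration, draw $s$ uniformly from $[0,1]$. Run the commutator circuit on $\rho(s,\theta)$ and one copy of $\sigma(s)$, and pass
$$\hat g_m=\nu([s,1])\sum_kb_{mk}(s)h_{H_k}$$
to the optimiser of Lemma 1. No backward evolution is needed.

**Theorem 5 (Global convergence).** *Under Assumption 2, after $R$ iterations and $R$ copies,*
$$\mathbb E\,\mathcal L_\nu(\hat\theta)\le\tau\sqrt{24\cdot3^q\ln(2M)/R}.$$
*Hence an efficient learner trains to accuracy $\Delta$ with $\mathcal O(\tau^2\ln(2M)/\Delta^2)$ copies. If the target is instead generated by $H(t,\theta^\star)+H_{\rm err}(t)$, the right-hand side increases by at most $\int_0^1\|H_{\rm err}(t)\|\,dt$.*

*Proof.* See Appendix A.2. ∎

The same proof covers two variations.

- *Random inputs.* Lemma 4 can be averaged over any distribution of pure inputs. Each iteration then needs one unevolved and one evolved copy of a fresh input, and no description of it.
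- *General interactions.* For arbitrary $H_k$ of norm at most one, measuring a uniformly chosen $H_k$ replaces $3^q$ by $K$.

### C. Quantum training algorithm: collective use of snapshots

The factor $\Delta^{-2}$ above comes from measuring a signal of size $\Delta$ against noise of order one. Our second algorithm makes the noise shrink with the error.

Fix the current parameter $\theta$ and times $t_1,\dots,t_N$. Abbreviate $\rho(s)=\rho(s,\theta)$ and $|\psi_j\rangle=|\psi(t_j,\theta)\rangle$, and let $E(s)=\sigma(s)-\rho(s)$. With a clock register $\mathbb C^N$, define
$$\Phi(v)=\frac1{\sqrt N}\sum_{j=1}^N|j\rangle\otimes\rho(t_j,v)|\psi_j\rangle,\qquad\Psi=\Phi(\theta),\qquad Y=\Phi(\theta^\star)-\Psi.$$
The residual $Y$ is affine in the snapshots, so it does not depend on their global phases. Its squared norm is the average loss:
$$\|Y\|^2=\bar{\mathcal L}(\theta):=\frac1N\sum_j\mathcal L(t_j,\theta).$$
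For a parameter $w$ and an operator path $Z(s)$, define $\mathcal J_w[Z]:\mathbb C^M\to\mathbb C^N\otimes\mathcal H$ by
$$\mathcal J_w[Z]\,|m\rangle=-i\int_0^1C_s^\dagger\big(\mathbf 1\otimes[B_m(s),Z(s)]\big)C_s\,\Psi\,ds,\qquad C_s=\sum_{j:\,t_j\ge s}|j\rangle\langle j|\otimes U_w(s,t_j)^\dagger. \tag{6}$$

**Lemma 6.** *For all $v,w\in\Theta$,*
$$\Phi(v)-\Phi(\theta^\star)=\mathcal J_v[\sigma]\,(v-\theta^\star), \tag{7}$$
$$Y=\mathcal J_w[\rho]\,(\theta^\star-\theta)+\mathcal J_w[E]\,(\theta^\star-w). \tag{8}$$

*Proof.* See Appendix A.3. ∎

At $w=\theta$, the first term of Eq. (8) is the usual linearisation. For an error of size $\epsilon$, the second term is bounded only by $\mathcal O(\tau\epsilon)$, so it cannot be neglected. The freedom to choose $w$ separately from $\theta$ lets us remove its effect. One stage of the algorithm halves $\epsilon$ in three steps.

- **(a) Learn how the error propagates.** Find $w$ such that $Y$ lies near the range of $\mathcal J_w[\rho]$, a known space of dimension at most $M$. Both registers of the commutator circuit hold residuals, so the noise is $\mathcal O(\epsilon^2)$. This takes about $\tau^2$ batches of $\mathcal O(1/\Delta)$ snapshots.
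- **(b) Locate the residual.** Perform tomography inside that space. This takes about $M$ batches.
- **(c) Return to the model family.** Use the estimate from (b) to build the adjoint state, load snapshots into the other register, and apply Eq. (7). This takes about $\tau^2/\epsilon^2$ snapshots.

**Theorem 7 (Additive cost).** *Under Assumption 2, let $\Delta\le\tau^{-2}$. An efficient learner trains to accuracy $\Delta$ with*
$$\mathcal O\Big(\frac{M+\tau^2\ln(2M)}{\Delta}\,\ln^5\frac2\Delta\Big)$$
*copies. With probability at least $2/3$, its output satisfies both $\mathcal L(1,\hat\theta)\le\Delta$ and $\int_0^1\mathcal L(t,\hat\theta)\,dt\le10\Delta$.*

*Proof.* See Appendix B. ∎

### D. Cost for training

Without a limit on running time, the dependence on $\tau$ is only logarithmic. The final states have a $\sqrt\Delta$-net of size $\mathcal O(\tau/\sqrt\Delta)^M$, so hypothesis selection as in [4] needs $\widetilde{\mathcal O}(M/\Delta)$ copies. We now show that efficient learners must pay more.

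We use positive one-in-three satisfiability, which is NP-complete [19]. An instance of size $r$ lists at most $r$ three-element subsets $c\subset\{1,\dots,r\}$. A solution is a vector $x\in\{\pm1\}^r$ with $\sum_{m\in c}x_m=-1$ for every listed $c$.

**Theorem 8 (Computational lower bound).** *There is a constant $C$ with the following property. Given an instance of size $r$, $\tau\ge Cr^6$ and $\Delta\le1/2$, one can construct a QNODE of size $\mathrm{poly}(\tau,1/\Delta)$ with $M=r$, $q=1$ and $n=\mathcal O(r^5)$. Suppose a learner trains it to accuracy $\Delta$ with at most*
$$\frac{\tau^2}{Cr^{11}\Delta}$$
*copies. Then one run of this learner on known product states finds a solution, if one exists, with probability at least $1/2$.*

**Corollary 9.** *Fix $p\ge0$ and let $\Delta=\tau^{-p}/2$.*

1. *Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no efficient learner uses $\mathrm{poly}(n,M)\,\tau^{2-\eta}/\Delta$ copies, for any $\eta>0$.*
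2. *Suppose that, for some $c>0$, instances of size $r$ have no quantum algorithm running in time $2^{\mathcal O(r^c)}$. Then no efficient learner uses $\mathcal O\big(\tau^2/(\Delta\ln^{12/c}\tau)\big)$ copies, even on models with $M\le\ln^{1/c}\tau$.*

*Proof.* See Appendix C.1 for both statements. ∎

The construction uses the familiar splitting of a rapidly driven evolution into slow motion and micromotion [20]. The slow motion reveals only the squares of the parameters and some known sums. Their signs appear only in the micromotion, whose amplitude is about $\sqrt\Delta/\tau$.

The remaining lower bound is a standard hypercube argument. We include it because the learner may choose its snapshot times.

**Proposition 10.** *For $\Delta\le1/400$ and all $M,\tau\ge1$, there is a QNODE on which every learner needs $\Omega(\min\{M,\tau^2/\Delta\}/\Delta)$ copies.*

*Proof.* See Appendix C.2. ∎

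*Discussion on the complexity.* A hard model can be padded with idle parameters. Table II therefore gives the cost of efficient training, up to logarithms, when $\Delta\le\tau^{-2}$ is inverse polynomial in $\tau$.

**Table II.** Optimal number of copies for efficient training.

| Number of parameters | Copies | Source of the lower bound |
|---|---|---|
| $\mathrm{polylog}\,\tau\le M\le\tau^2$ | $\tau^2/\Delta$ | Hypothesis of Corollary 9(2) |
| $\tau^2\le M\le\tau^2/\Delta$ | $M/\Delta$ | Unconditional |
| $M\ge\tau^2/\Delta$ | $\tau^2/\Delta^2$ | Unconditional |

Outside this range of $\Delta$, Theorem 5 is still optimal in the same sense if $\Delta$ is constant or $M\ge\tau^2/\Delta$. For $\tau^{-2}\ll\Delta\ll1$ and smaller $M$, our bounds do not match.

## V. Solvable examples

In both examples, $H=\sum_{m=1}^n\theta_m\sigma_Y^{(m)}$, the input is $|0\rangle^{\otimes n}$, and $v=\theta-\theta^\star$. Then $\mathcal L(t,\theta)=1-\prod_m\cos^2(tv_m)$.

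*Example 11 (Local minima).* Take $n=1$ and uniform $\nu$, so that
$$\mathcal L_\nu=\frac12-\frac{\sin2v}{4v}.$$
For each integer $j\ge1$, there is a local minimum of value above $0.4$ in $(j\pi,j\pi+\pi/2)$. Gradient descent can thus be trapped even when it sees the whole trajectory. The field $\xi=\mathcal L_\nu/v$ uses the same data and always has the sign of $v$.

*Example 12 (Flat regions).* Take the terminal loss and $v_m=\pi/4$ for all $m$. Every component of the gradient equals $2^{1-n}$. By symmetry and Lemma 4, every component of $\xi$ equals $4(1-2^{-n})/(\pi n)$.

## VI. Summary and Outlook

Loading snapshots into the adjoint circuit makes every QNODE satisfying Assumption 2 trainable in polynomial time. At high precision, the optimal number of copies is the statistical cost $\min\{M,\tau^2/\Delta\}/\Delta$ plus a computational cost $\tau^2/\Delta$, up to logarithms and under the stated hardness hypothesis.

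Several questions remain. The first algorithm needs only the circuit of [1], while the second needs coherent memory and singular value transformation. We have not optimised its running time, and we do not know whether collective measurements are necessary. The computational lower bound uses a fast drive and requires the output to lie in the model family, so time-independent models or unrestricted outputs might be cheaper. Finally, Eq. (7) is an instance of Duhamel's formula and has an analogue for any generator that is affine in its parameters. This suggests extensions to open QNODEs and to the learning of linear PDEs.

## Appendix A: Proofs for Sections II–IV C

### A.1. Proof of Lemma 1

Keep weights on the $2M$ vertices $\pm\tau e_m$ of $\Theta$, each initially $1/(2M)$. At step $l$, let $\theta^{(l)}$ be the weighted mean of the vertices. Draw $\hat g$ at $\theta^{(l)}$ and clip its coordinates to $[-1/h,1/h]$, obtaining $\bar g^{(l)}$. Multiply the weight of $\pm\tau e_m$ by $\exp(\mp h\bar g^{(l)}_m)$. The output is a uniformly chosen iterate.

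Let $p^{(l)}_m$ be the fraction of the weight on the pair $\pm\tau e_m$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the logarithm of the total weight increases at step $l$ by at most
$$-\frac h\tau\,\bar g^{(l)}\cdot\theta^{(l)}+h^2\sum_mp^{(l)}_m\big(\bar g^{(l)}_m\big)^2.$$
For every vertex $u$, its final value is at least $-\ln(2M)-(h/\tau)\sum_l\bar g^{(l)}\cdot u$. As $\theta^\star$ is a convex combination of vertices,
$$\sum_l\bar g^{(l)}\cdot(\theta^{(l)}-\theta^\star)\le\frac{\tau\ln(2M)}h+\tau h\sum_{l,m}p_m^{(l)}\big(\bar g^{(l)}_m\big)^2.$$

Clipping changes a number $z$ by $(|z|-1/h)_+\le hz^2/4$. The conditional bias of each coordinate is therefore at most $hG^2/4$. Take expectations and use $\|\theta^{(l)}-\theta^\star\|_1\le2\tau$. The left-hand side of Eq. (4) is then at most $\tau\ln(2M)/(hR)+\frac32\tau hG^2$. Optimising $h$ gives the claim. ∎

### A.2. Proofs of Lemma 4 and Theorem 5

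Let the target be generated by $H^\star(t)$. By cyclicity of the trace,
$$\partial_t\mathcal L(t,\theta)=i\,\mathrm{tr}\big([H^\star,\sigma]\rho\big)+i\,\mathrm{tr}\big(\sigma[H,\rho]\big)=\mathrm{tr}\big((H-H^\star)\,i[\rho,\sigma]\big).$$
Since $\mathcal L(0,\theta)=0$, Fubini's theorem gives $\mathcal L_\nu(\theta)=\int_0^1\nu([s,1])\,\partial_s\mathcal L(s,\theta)\,ds$. Substituting $H-H^\star=\sum_m(\theta_m-\theta_m^\star)B_m$ proves Lemma 4.

By Eq. (2), the estimator of Section IV B has mean $\xi(\theta)$. Minkowski's inequality and $\sum_k|b_{mk}|\le1$ give $\mathbb E\hat g_m^2\le4\cdot3^q$. Lemmas 1 and 4 now give the expectation bound, and Markov's inequality gives the copy count.

With the additional term $H_{\rm err}$, Lemma 4 holds up to an error of $\int_0^1\|H_{\rm err}\|\,dt$. Indeed, for pure states $[\rho,\sigma]$ has trace norm $2\sqrt{\mathcal L(1-\mathcal L)}\le1$. ∎

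### A.3. Proof of Lemma 6

Write $\mathcal D_v=-i[H(t,v),\,\cdot\,]$. Then
$$\partial_t\big(\rho(t,v)-\sigma\big)=\mathcal D_v\big(\rho(t,v)-\sigma\big)+(\mathcal D_v-\mathcal D_{\theta^\star})\sigma,$$
$$\partial_tE=\mathcal D_wE+(\mathcal D_{\theta^\star}-\mathcal D_\theta)\rho+(\mathcal D_{\theta^\star}-\mathcal D_w)E.$$
Both differences vanish at $t=0$. Apply Duhamel's formula with the propagators $U_v$ and $U_w$, respectively. Let the result at time $t_j$ act on $|\psi_j\rangle$, and sum against $N^{-1/2}|j\rangle$. This gives Eqs. (7) and (8). ∎

## Appendix B: Proof of Theorem 7

### B.1. Weighted states

Residuals are not density matrices, so we represent them as follows. A *sampler of size $\lambda$* for an operator $X$ is an efficient procedure that uses fresh snapshots and returns a complex weight $z$ and a quantum register. Writing $\omega$ for the state of the register conditioned on all classical outcomes, we require
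$$\mathbb E[z\,\omega]=X,\qquad\mathbb E|z|^2\le\lambda^2.$$
A sampler for a vector $x$ means one for $|x\rangle\langle\varnothing|$, where $|\varnothing\rangle$ is an extra basis vector orthogonal to the space containing $x$.

**Lemma 13.**

1. *Adjoints and partial traces preserve size. Samplers of sizes $\lambda,\lambda'$ give a sampler for the sum with squared size $2(\lambda^2+\lambda'^2)$.*
2. *If $C,C'$ are implementable, a sampler of size $\lambda$ for $X$ gives one of size $2\lambda$ for $CXC'^\dagger$. In particular, an implementable vector has a sampler of size $2$.*
3. *One call to a sampler of size $\lambda$ for $x\in\mathbb C^M$ gives a classical vector $\hat x$ with $\mathbb E\hat x=x$ and $\mathbb E\|\hat x\|^2\le M\lambda^2$.*

*Proof.* (1) For an adjoint, conjugate the weight. For a partial trace, discard the subsystem. For a sum, choose one sampler by a fair coin and double its weight.

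(2) Prepare a control in $|+\rangle$. Apply the circuit for $C$ or $C'$ according to the control, with shared ancillas. Set the weight to zero unless the ancillas indicate success. Measure $\sigma_X$ or $\sigma_Y$ on the control with equal probability, and multiply the weight by the outcome times $2$ or $-2i$, respectively. Since $\sigma_X-i\sigma_Y=2|1\rangle\langle0|$, the new mean is $CXC'^\dagger$.

(3) For $1\le m\le M$ and $\zeta\in\{\pm1,\pm i\}$, let $|\phi_{m\zeta}\rangle=M^{-1/2}|\varnothing\rangle+\zeta|m\rangle$. The operators $\frac14|\phi_{m\zeta}\rangle\langle\phi_{m\zeta}|$ sum to the identity. Their outcome probabilities satisfy $\sum_\zeta\zeta\Pr(m,\zeta)=M^{-1/2}\langle m|\omega|\varnothing\rangle$. Measure them and return $\hat x=\sqrt M\,z\,\zeta\,|m\rangle$. ∎

**Lemma 14.** *Suppose $\chi\in\mathbb C^N\otimes\mathcal H$ has a sampler of size $\lambda$, and each $Z(s)$ has a sampler of size $\lambda'(s)$. One call to each gives $\hat g\in\mathbb R^M$ with*
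$$\mathbb E\hat g_m=\mathrm{Re}\,\langle\chi|\mathcal J_w[Z]|m\rangle,\qquad\mathbb E\hat g_m^2\le16\cdot3^q\lambda^2\int_0^1\lambda'(s)^2ds.$$

*Proof.* Define the adjoint state $a(s)=\mathrm{tr}_{\rm clock}\big(C_s|\Psi\rangle\langle\chi|C_s^\dagger\big)$. By Eq. (6),
$$\langle\chi|\mathcal J_w[Z]|m\rangle=\int_0^1\mathrm{tr}\big(B_m(s)\,i[a(s),Z(s)]\big)ds.$$
Apply Lemma 13(2) to $|\varnothing\rangle\langle\chi|$ with $C=C_s|\Psi\rangle\langle\varnothing|$ and $C'=C_s$, and discard the clock. This is a sampler of size $2\lambda$ for $a(s)$.

Draw $s$ uniformly and call the samplers for $a(s)$ and $Z(s)$ independently, obtaining weights $z,z'$. Run the commutator circuit on the two registers and return
$$\hat g_m=\mathrm{Re}(zz')\sum_kb_{mk}(s)h_{H_k}.$$
The mean follows from Eq. (2) by bilinearity. The second moment follows from Eq. (2), Minkowski's inequality and independence given $s$. ∎

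### B.2. Amplifying the residual

Subtracting a model state from one snapshot gives a sampler of size of order one. A batch of $N$ snapshots reduces this to the size of the residual itself, down to $N^{-1/2}$.

**Lemma 15.** *One copy of each $\sigma(t_j)$ gives a sampler for $Y$ with squared size $16\big(\bar{\mathcal L}(\theta)+1/N\big)$. For each $s$, at most $N$ copies of $\sigma(s)$ give a sampler for $E(s)$ with squared size $\mathcal O(\mathcal L(s,\theta)+1/N)$. All weights are bounded by a constant.*

*Proof.* Apply to copy $j$ the inverse of the circuit preparing $|\psi_j\rangle$. This change of frame is undone at the end, controlled on the clock. We may thus assume $|\psi_j\rangle=|0\rangle$.

Write $\sigma_j$ for the copies, $\Sigma=\bigotimes_j\sigma_j$ and $\mathcal L_j=1-\langle0|\sigma_j|0\rangle$. Then $Y=Y_1-Y_2$, where
$$Y_1=\frac1{\sqrt N}\sum_j\sum_{u\ne0}\langle u|\sigma_j|0\rangle\,|j,u\rangle,\qquad Y_2=\frac1{\sqrt N}\sum_j\mathcal L_j\,|j,0\rangle.$$

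*The vector $Y_1$.* For a basis string $y=(y_1,\dots,y_N)$, let $S(y)=\{j:y_j\neq0\}$, and define $\hat n|y\rangle=|S(y)|\,|y\rangle$. Let $y^{(j)}$ be $y$ with entry $j$ reset to $0$. Define
$$W|y\rangle=|S(y)|^{-1/2}\sum_{j\in S(y)}|y^{(j)}\rangle\otimes|j,y_j\rangle,\qquad W|0,\dots,0\rangle=0,\qquad W'|y\rangle=|y\rangle\otimes|\varnothing\rangle.$$
To implement $W$, flag the all-zero string as a failure. Otherwise prepare the uniform superposition over $S(y)$, controlled on $y$, and swap register $j$ with a blank register. The string $y$ can be recovered from each term of $W|y\rangle$, so distinct strings have orthogonal images. Hence
$$W^\dagger(\hat n+1)W=\hat n,\qquad\sqrt{\frac{\hat n+1}N}\;W=\frac1{\sqrt N}\sum_j\sum_{u\ne0}\big(|0\rangle\langle u|\big)_j\otimes|j,u\rangle. \tag{9}$$

Apply the procedure of Lemma 13(2) to $\Sigma$ with $C=W$ and $C'=W'$. Then measure $\hat n$ on the $N$ data registers, multiply the weight by $\sqrt{(\hat n+1)/N}$, and discard those registers. By Eq. (9), the mean is
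$$\mathrm{tr}_{\rm data}\Big(\sqrt{(\hat n+1)/N}\;W\Sigma W'^\dagger\Big)=|Y_1\rangle\langle\varnothing|.$$
Before $\hat n$ is measured, the weight has modulus $2$ on success. The unnormalised state on success, averaged over control outcomes, is $\frac12(W\Sigma W^\dagger+W'\Sigma W'^\dagger)$. Using Eq. (9) again,
$$\mathbb E|z|^2\le\frac4N\,\mathrm{tr}\big((\hat n+1)\Sigma\big)=4\big(\bar{\mathcal L}(\theta)+1/N\big).$$

*The vector $Y_2$.* Test each copy against $|0\rangle$, and let $S$ be the set of failures, so that $\Pr(j\in S)=\mathcal L_j$. If $S$ is empty, return weight zero. Otherwise use the sampler of size $2$ for $|S|^{-1/2}\sum_{j\in S}|j,0\rangle$ and multiply its weight by $\sqrt{|S|/N}$. This samples $Y_2$ with squared size $4\bar{\mathcal L}(\theta)$. Lemma 13(1) now gives the claim for $Y$.

*The operator $E(s)$.* Take all times equal to $s$. Then $Y$ is the uniform clock state tensored with $E|\psi(s,\theta)\rangle$, and Lemma 13(2) gives a sampler for $E\rho$. With $Q=\mathbf 1-\rho$, we have
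$$E=E\rho+(QE\rho)^\dagger+Q\sigma Q.$$
For the last term, measure $Q$ on one copy and use the outcome, $0$ or $1$, as the weight. This has squared size $\mathcal L(s,\theta)$. Lemma 13 combines the three terms. ∎

### B.3. The time grid

Let $J=\lceil1/\Delta\rceil$, $N=2J$ and $t_j=\min\{j/J,1\}$.

**Lemma 16.** *Let $\Delta\le\tau^{-2}$ and $\theta\in\Theta$. Then*
$$\mathcal L(1,\theta)\le2\bar{\mathcal L}(\theta),\qquad\int_0^1\mathcal L(s,\theta)\,ds\le4\bar{\mathcal L}(\theta)+8\Delta.$$
*If $\bar{\mathcal L}(\theta)\le1/(100\tau)$, then also $\mathcal L(t_j,\theta)\le1/2$ for all $j$.*

*Proof.* At least half of the $t_j$ equal $1$, which gives the first bound. Next,
$$\sqrt{\mathcal L(t,\theta)}=\big\|(\mathbf 1-\rho_0)U_\theta(0,t)^\dagger\psi(t,\theta^\star)\big\|$$
is $2\tau$-Lipschitz in $t$, because $\|H(t,\theta)-H(t,\theta^\star)\|\le2\tau$. On $[(j-1)/J,j/J]$ we therefore have $\mathcal L(s,\theta)\le2\mathcal L(j/J,\theta)+8\tau^2/J^2$. Integrating and using $\tau^2/J^2\le\tau^2\Delta^2\le\Delta$ gives the second bound.

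Finally, suppose $\mathcal L(t_j,\theta)>1/2$. Since $\mathcal L(0,\theta)=0$, the Lipschitz bound gives $t_j>1/(3\tau)$. It also gives $\mathcal L\ge1/4$ on $[t_j-1/(10\tau),t_j]$. This interval contains at least $J/(10\tau)$ grid points, so $\bar{\mathcal L}(\theta)\ge1/(80\tau)$. ∎

### B.4. One stage

**Lemma 17.** *Let $\Delta\le\tau^{-2}$, $\ \Delta/2\le\epsilon^2\le1/(100\tau)$ and $0<\alpha<1$. Given $\theta\in\Theta$ with $\bar{\mathcal L}(\theta)\le\epsilon^2$, we can produce $v\in\Theta$ with*
$$\mathbb E\sqrt{\bar{\mathcal L}(v)}\le10\alpha\epsilon$$
*from $\mathcal O\big(\alpha^{-4}(M+\tau^2\ln(2M))/\Delta\big)$ copies. The running time is polynomial in $1/\alpha$ and the parameters of Definition 3.*

*Proof.* We have $1/N\le\epsilon^2$, and Lemma 16 gives $\int_0^1\mathcal L(s,\theta)\,ds\le20\epsilon^2$. By Lemma 15, $Y$ has a sampler of size $\mathcal O(\epsilon)$, and the samplers for $E(s)$ satisfy $\int_0^1\lambda'(s)^2ds=\mathcal O(\epsilon^2)$. Each call uses at most $N$ copies. Put $\gamma=\alpha^2\epsilon/(6\tau)$.

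**Step (a).** Let $A_w=\mathcal J_w[\rho]$, which involves only model states. The integrand in Eq. (6) is piecewise Lipschitz with polynomial bounds. A Riemann sum with polynomially many terms therefore gives $\tilde A_w$ with $\|\tilde A_w-A_w\|\le\gamma$.

Each column of $\tilde A_w/2$ is a combination of the implementable vectors $C_s^\dagger H_k\rho(s)C_s\Psi$ and $C_s^\dagger\rho(s)H_kC_s\Psi$, with coefficients of total modulus at most one. Control this construction on $|m\rangle$, and then project the $m$ register onto the uniform superposition. This implements $\tilde A_w/(2\sqrt M)$. By Eq. (3), there is an implementable contraction $V_w$ with
$$\|(\mathbf 1-V_wV_w^\dagger)A_w\|\le3\gamma.$$

Define
$$D_w=(\mathbf 1-V_wV_w^\dagger)Y,\qquad g_m(w)=-\mathrm{Re}\,\langle D_w|\mathcal J_w[E]|m\rangle.$$
Since $0\preceq\mathbf 1-V_wV_w^\dagger\preceq\mathbf 1$, Eq. (8) gives
$$\|D_w\|^2\le\langle D_w|Y\rangle\le\|Y\|\cdot3\gamma\cdot2\tau+g(w)\cdot(w-\theta^\star)\le\alpha^2\epsilon^2+g(w)\cdot(w-\theta^\star).$$

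By Lemma 13, $D_w$ has a sampler of size $\mathcal O(\epsilon)$ for every $w$. Lemma 14 then estimates $g(w)$ with $G=\mathcal O(\epsilon^2)$. After $\mathcal O(\alpha^{-4}\tau^2\ln(2M))$ iterations, each using at most $2N$ copies, Lemma 1 returns $w$ with
$$\mathbb E\|D_w\|^2\le2\alpha^2\epsilon^2.$$

**Step (b).** Fix this $w$. The vector $V_w^\dagger Y\in\mathbb C^M$ has a sampler of size $\mathcal O(\epsilon)$. Averaging $\mathcal O(M/\alpha^2)$ independent estimates from Lemma 13(3) gives $\hat x$ with $\mathbb E\|\hat x-V_w^\dagger Y\|^2\le\alpha^2\epsilon^2$. The weights are bounded, so $\|\hat x\|=\mathcal O(\sqrt M)$ always.

Set $\hat\Phi=\Psi+V_w\hat x$. Then $\Phi(\theta^\star)-\hat\Phi=D_w+V_w(V_w^\dagger Y-\hat x)$, and so
$$\mathbb E\|\hat\Phi-\Phi(\theta^\star)\|\le(\sqrt2+1)\alpha\epsilon. \tag{10}$$

**Step (c).** Fix $\hat\Phi$. For any $v\in\Theta$, the vector $(\Phi(v)-\hat\Phi)/(2+\|\hat x\|)$ is implementable. By Eq. (3), there is an implementable vector $\chi_v$ with $\|\chi_v\|\le1$ and
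$$\langle\chi_v|\Phi(v)-\hat\Phi\rangle\ge\|\Phi(v)-\hat\Phi\|-\gamma.$$
Define $g'_m(v)=\mathrm{Re}\,\langle\chi_v|\mathcal J_v[\sigma]|m\rangle$. By Eq. (7) and the triangle inequality,
$$g'(v)\cdot(v-\theta^\star)=\mathrm{Re}\,\langle\chi_v|\Phi(v)-\Phi(\theta^\star)\rangle\ge\|\Phi(v)-\Phi(\theta^\star)\|-2\|\hat\Phi-\Phi(\theta^\star)\|-\gamma.$$

One copy of $\sigma(s)$ is a sampler of size one, so Lemma 14 estimates $g'(v)$ from one copy with $G=\mathcal O(1)$. Run Lemma 1 for $\mathcal O(\tau^2\ln(2M)/(\alpha\epsilon)^2)$ iterations, making the right-hand side of Eq. (4) at most $\alpha\epsilon$. By Eq. (10), its output $v$ satisfies
$$\mathbb E\|\Phi(v)-\Phi(\theta^\star)\|\le\alpha\epsilon+2(\sqrt2+1)\alpha\epsilon+\gamma\le7\alpha\epsilon.$$

It remains to convert this to a loss. Projecting with $\mathbf 1-\rho(t_j,v)$ and using that $\sigma(t_j)$ is pure,
$$\big\|(\rho(t_j,v)-\sigma(t_j))\psi_j\big\|^2\ge\big\|(\mathbf 1-\rho(t_j,v))\sigma(t_j)\psi_j\big\|^2=\big(1-\mathcal L(t_j,\theta)\big)\mathcal L(t_j,v).$$
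By Lemma 16, the first factor on the right is at least $1/2$. Hence $\bar{\mathcal L}(v)\le2\|\Phi(v)-\Phi(\theta^\star)\|^2$, and $7\sqrt2<10$ gives the error bound. The copy count follows by adding the three steps, using $N=\mathcal O(1/\Delta)$ and $\epsilon^{-2}\le2/\Delta$. ∎

### B.5. Completing the proof

First apply Theorem 5 with $\nu=N^{-1}\sum_j\delta_{t_j}$ and $\mathcal O(\tau^4\ln(2M))$ copies. This gives $\bar{\mathcal L}(\theta)\le1/(100\tau)$ with probability at least $0.9$. The cost is within the stated bound because $\tau^4\le\tau^2/\Delta$.

Start from $\epsilon^2=1/(100\tau)$. While $\epsilon^2>\Delta/2$, apply Lemma 17, replace $\theta$ by its output, and halve $\epsilon$. There are at most $S=\lceil\log_2(2/\Delta)\rceil$ stages. Take $\alpha=1/(200S)$. Conditioned on success so far, Markov's inequality shows that a stage fails to achieve $\bar{\mathcal L}\le\epsilon^2/4$ with probability at most $20\alpha=1/(10S)$.

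With probability at least $0.8$, the output therefore has $\bar{\mathcal L}\le\Delta/2$. Lemma 16 gives both accuracy claims. The total number of copies is $\mathcal O\big(S^5(M+\tau^2\ln(2M))/\Delta\big)$. ∎

## Appendix C: Proofs for Section IV D

We use the trace distance between pure states, which is the square root of their infidelity. It is at most the Euclidean distance between any two unit vectors representing them.

**Lemma 18.** *Suppose two pure trajectories are within trace distance $\delta$ at every time. The output distributions of a learner using at most $N_c$ copies differ by at most $\delta\sqrt{N_c}$ in total variation.*

*Proof.* Assume $\delta<1$, and fix two qubit states $\phi,\phi'$ with overlap $\sqrt{1-\delta^2}$. Write $\psi(t),\psi'(t)$ for the trajectories. For each $t$, choose unit vectors $e,e'$ with $\langle e|e'\rangle=\sqrt{1-\delta^2}/\langle\psi(t)|\psi'(t)\rangle$. The map $\phi\mapsto\psi(t)\otimes e$, $\ \phi'\mapsto\psi'(t)\otimes e'$ preserves inner products, so it extends to an isometry.

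Each request can thus be answered by a channel acting on one copy of $\phi$ or $\phi'$. The whole adaptive experiment is then a channel acting on $\phi^{\otimes N_c}$ or $\phi'^{\otimes N_c}$. These states have trace distance $\sqrt{1-(1-\delta^2)^{N_c}}\le\delta\sqrt{N_c}$. ∎

### C.1. Proofs of Theorem 8 and Corollary 9

**Step 1: the model.** Set
$$\ell=4\cdot10^4r^4,\qquad\beta=100\sqrt{2\Delta/\ell},\qquad\kappa=\frac\tau{4r\ell},\qquad\Omega=\frac{\kappa^2}{2\beta}.$$
Then $\beta\le1/(2r^2)$. For a large enough constant $C$, the hypothesis $\tau\ge Cr^6$ gives $\kappa\ge300r$. Write $x=r\theta/\tau$, so that $\theta\in\Theta$ means $\|x\|_1\le r$.

Take $\ell$ identical blocks. Each has one qubit per variable and one per clause, all starting in $|+\rangle$. The Hamiltonian of a block is
$$\sum_{m=1}^r\kappa x_m\Big(\cos(2\Omega t)\,\sigma_X^{(m)}+\sin(2\Omega t)\,\sigma_Y^{(m)}\Big)+\sum_c\beta\Big(\sum_{m\in c}x_m\Big)\sigma_Z^{(c)}.$$
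The coefficients multiplying $\theta_m$ have total modulus at most $(r\ell/\tau)(2\kappa+r\beta)\le1$. Thus Assumption 2 holds, and all size parameters are polynomial in $\tau$ and $1/\Delta$.

**Step 2: the propagator.** Direct differentiation shows that a variable qubit evolves by
$$U_m(t)=e^{-i\Omega t\sigma_Z}\,e^{it(\Omega\sigma_Z-\kappa x_m\sigma_X)}.$$
We have $\Omega\sigma_Z-\kappa x_m\sigma_X=\sqrt{\Omega^2+\kappa^2x_m^2}\;\mathsf R\sigma_Z\mathsf R^\dagger$ for a rotation $\mathsf R$ with $\|\mathsf R-\mathbf 1\|\le\kappa|x_m|/(2\Omega)$. Also,
$$\Big|\sqrt{\Omega^2+\kappa^2x_m^2}-\Omega-\beta x_m^2\Big|\le\frac{\kappa^4x_m^4}{8\Omega^3}=\frac{\beta^3x_m^4}{\kappa^2}.$$
Hence, for $|x_m|\le r$ and $0\le t\le1$,
$$\big\|U_m(t)-e^{it\beta x_m^2\sigma_Z}\big\|\le\frac{2\beta|x_m|}\kappa+\frac{\beta^3x_m^4}{\kappa^2}\le\frac{3\beta|x_m|}{\kappa}\le\frac\beta{100}. \tag{11}$$

**Step 3: simulating the snapshots.** Let $x^\star$ be a solution, and take $\theta^\star=\tau x^\star/r$. Every clause qubit is exactly in the state $e^{it\beta\sigma_Z}|+\rangle$. By Eq. (11), every variable qubit is within $3\beta/\kappa$ of this same state.

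Infidelity is subadditive over tensor products. At every time, the infidelity between the target and the known state $(e^{it\beta\sigma_Z}|+\rangle)^{\otimes n}$ is therefore at most
$$r\ell\,(3\beta/\kappa)^2=\mathcal O\big(r^{11}\Delta/\tau^2\big).$$
Answer all requests with the known state. By Lemma 18, for large enough $C$, this changes the output distribution by at most $0.1$. With probability above $1/2$, the output still has loss at most $\Delta$ relative to $\theta^\star$.

**Step 4: decoding.** Consider such an output, and let $\hat x=r\hat\theta/\tau$. Let $F$ be the terminal fidelity of any one qubit. There are $\ell$ identical blocks, so $F^\ell\ge1-\Delta$. Therefore
$$1-F\le-\ln F\le2\Delta/\ell=(\beta/100)^2.$$
Combining this with Eq. (11) and the triangle inequality gives
$$\big|\sin\big(\beta(\hat x_m^2-1)\big)\big|\le\frac{3\beta}{100},\qquad\Big|\sin\Big(\beta\Big(1+\sum_{m\in c}\hat x_m\Big)\Big)\Big|\le\frac\beta{100}.$$
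Both arguments have modulus at most one, and $|\sin z|\ge|z|/2$ in that range. It follows that
$$|\hat x_m-\mathrm{sgn}\,\hat x_m|\le|\hat x_m^2-1|\le0.06,\qquad\Big|1+\sum_{m\in c}\hat x_m\Big|\le0.02.$$
The integer $1+\sum_{m\in c}\mathrm{sgn}\,\hat x_m$ has modulus at most $0.2$, so it vanishes. Thus $\mathrm{sgn}\,\hat x$ is a solution, which proves Theorem 8.

For Corollary 9(1), take $\tau=r^d$ with $d$ a large enough constant. The learner then meets the copy bound of Theorem 8 for large $r$ and runs in time $\mathrm{poly}(r)$. Solutions can be checked classically, so $\mathsf{NP}\subseteq\mathsf{BQP}$.

For Corollary 9(2), take $\tau=\exp(r^c)$, so that $M=r=\ln^{1/c}\tau$. The learner uses $\mathcal O(\tau^2/(r^{12}\Delta))$ copies, which meets the bound for large $r$. It runs in time $2^{\mathcal O(r^c)}$, contradicting the hypothesis. ∎

### C.2. Proof of Proposition 10

Let $r=\min\{M,\lfloor\tau^2/(100\Delta)\rfloor\}$ and $\delta=10\sqrt{\Delta/r}$. Then $r\ge1$, $\delta\le1/2$ and $r\delta\le\tau$. Take $H=\sum_{m\le r}\theta_m\sigma_Y^{(m)}$ with input $|0\rangle^{\otimes r}$. Draw the first $r$ coordinates of $\theta^\star$ uniformly from $\{\pm\delta\}$, and set the others to zero.

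Decode each sign by choosing the candidate terminal state closer to the output on that qubit. The two candidates have trace distance $\sin2\delta\ge\delta$. A wrong sign therefore forces infidelity at least $\delta^2/4=25\Delta/r$ on that qubit. On success, the single-qubit infidelities sum to at most $-\ln(1-\Delta)\le2\Delta$, so at most $0.08r$ signs are wrong. The expected fraction of wrong signs is thus below $0.08+1/3<0.42$.

On the other hand, flipping one sign changes the trajectory by trace distance at most $2\delta$ at every time. By Lemma 18, each sign is wrong with probability at least $\frac12-\delta\sqrt{N_c}$. Hence $\delta\sqrt{N_c}\ge0.08$, which gives $N_c=\Omega(r/\Delta)$. ∎
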